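# The Worst-Case Price of Hard Input Constraints in Stochastic Tube-Based MPC Is of Order $n^2$ for Plants with Spectral Radius at Most One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic tube-based model predictive control of linear plants of order $n$ and spectral radius at most one, under box input constraints and zero-mean i.i.d. disturbances of known covariance. For any stabilizing gain, we construct a controller that respects the input bounds surely. At each time, its state equals that of the unsaturated linear loop, except with probability at most $4\pi^2n^2\sigma^2/\bar u^2$. Here $\sigma^2$ is the total stationary variance of the linear feedback and $\bar u$ is the input range reserved for feedback. No open-loop contraction rate or common Lyapunov function is involved. A lower bound for all causal controllers shows that the order $n^2$ is optimal in the worst case, even among Schur stable plants. If the added risk is below the prescribed violation level, the resulting predictive controller is recursively feasible and satisfies the state chance constraints, given initial feasibility and standard terminal conditions. For Schur stable plants it is also mean-square bounded. On a family of second-order plants its tube stays bounded, while existing saturation-aware tubes grow without bound.

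## I. Introduction

Stochastic Model Predictive Control (SMPC) handles disturbances of unbounded support by allowing the state constraints to fail with a small probability. In its tube-based form, a nominal trajectory is optimized online while a linear feedback keeps the error inside a probabilistic reachable set (PRS) computed offline [1]. That feedback is unbounded, so the input constraints also hold only with some probability. A physical actuator clips the input, and the PRS of the linear loop then no longer describes the plant.

Several approaches address this difficulty. Saturated disturbance feedback enforces hard input bounds by optimizing feedback matrices online [2], [3]. Bounded policies give mean-square boundedness of Lyapunov stable plants under a fourth-moment assumption, without state constraints [4]. The scheme of [5] tightens the constraints using open-loop contraction.

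The closest work is the Saturation-Aware SMPC (SA-SMPC) of Karam, Tacchi-Bénard and Fiacchini [6], which builds on [7]. It assumes a Schur stable plant and a quadratic Lyapunov function common to all $2^m$ saturation patterns, with contraction rate $\lambda$. Its base tube has ultimate level $\mathrm{Tr}(PW)/(\varepsilon(1-\lambda))$. A refinement with an effective rate close to the linear rate $\lambda_L$ is also stated there (see Remark 2). The follow-up [8] replaces ellipsoids by sublevel sets of polynomial Lyapunov functions, again for Schur stable plants, and uses higher disturbance moments. These certificates must contract even under full saturation. They can therefore deteriorate without limit as the open-loop poles approach the unit circle, however rarely the input saturates.

This paper removes that dependence by changing the ancillary controller. The contributions are as follows.

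1. **A bound uniform over plants.** For spectral radius at most one, any stabilizing gain, and zero-mean i.i.d. noise of finite covariance, every PRS of the unsaturated loop remains valid under hard input constraints. The added risk is at most $4\pi^2n^2$ times the Chebyshev bound on the probability that the linear feedback exceeds its reserved range (Theorem 3).
2. **Optimality.** There are Schur stable plants of every order $n\ge2$ on which no causal controller improves this bound by more than an absolute factor (Theorem 4). For each individual input channel, the underlying deterministic gain can be made optimal up to a logarithmic factor (Proposition 1).
3. **A complete SMPC scheme.** When the added risk is below the violation level, recursive feasibility and chance constraint satisfaction hold as in [6], without Schur stability or a common Lyapunov function. The mean-square bound still requires Schur stability (Section IV).

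The construction draws on known ideas. Steering the mismatch between saturated and unsaturated responses to zero is the principle of model recovery anti-windup [9]; a related system level design appears in [10]. Gramians weighted by the remaining time come from Korobov's controllability function method [11]. Lemma 1 adapts a construction of Halász, used for exponential sums by Kós [12] and sharpened by Denisov (see [13]). The new step is Theorem 2, which shows that each saturation excess postpones exact recovery by an amount proportional to its size, whatever mismatch is already present. The recovery deadline then evolves as a queue, and the argument of Loynes [14] applies.

Section II states the problem. Section III constructs the compensator and the PRS and discusses optimality. Section IV develops the SMPC scheme, and Section V compares its tube with those of [6] and [8]. Two longer proofs are given in Appendices I and II.

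### A. Notation

We write $\mathbb N_0$ for the nonnegative integers, $\mathbb N_a^b=\{a,\dots,b\}$, and $t_+=\max\{t,0\}$. The $j$-th column of $B$ is $B_{(j)}$ and the $j$-th row of $K$ is $K_j$. For $P\succeq0$, $\|x\|_P^2=x^\top Px$ and $\mathcal E(P,r)=\{x:\|x\|_P^2\le r\}$. The symbols $\ominus$, $\dagger$ and $\Lambda_{\max}$ denote the Pontryagin difference, the pseudoinverse and the largest eigenvalue. The map $\varphi_\theta$ clips each component to $[-\theta,\theta]$. Finite sequences are indexed from $0$ and padded with zeros when needed, and $\delta=(1,0,0,\dots)$.

## II. Problem Formulation

Consider the system

$$x_{k+1}=Ax_k+Bu_k+w_k, \tag{1}$$

with measured state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, known matrices $A,B$, and deterministic $x_0$. Zero columns of $B$ are discarded.

**Assumption 1 (Noise distribution).** The $w_k$ are i.i.d. with $\mathbb E[w_k]=0$ and $\mathbb E[w_kw_k^\top]=W\succeq0$. Only $W$ is known.

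Given a polyhedron $\mathcal X$ and $\varepsilon\in(0,1)$, we require for every $k$ that

$$\Pr\{x_k\in\mathcal X\}\ge1-\varepsilon,\qquad \|u_k\|_\infty\le1\ \text{ surely}. \tag{2}$$

We split the state into three parts, $x_k=z_k+e_k+d_k$. The first two form the *virtual state* $\hat x_k=z_k+e_k$, which follows the unsaturated tube loop

$$\hat x_{k+1}=A\hat x_k+B(v_k+Ke_k)+w_k,\qquad \hat x_0=z_0=x_0. \tag{3}$$

Here $v_k$ is the nominal input. As in [6], [15], [16], the nominal state is reinitialized by interpolation,

$$z_{k+1}=(1-\xi_{k+1})\hat x_{k+1}+\xi_{k+1}(Az_k+Bv_k),\qquad \xi_{k+1}\in[0,1].$$

Both $v_k$ and $\xi_k$ may be arbitrary measurable functions of $w_0,\dots,w_{k-1}$. With $A_K=A+BK$, the error obeys

$$e_{k+1}=\xi_{k+1}(A_Ke_k+w_k),\qquad e_0=0. \tag{4}$$

**Assumption 2 (Regularity conditions).**

(a) All eigenvalues of $A$ lie in the closed unit disc.

(b) $A_K$ is Schur stable.

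(c) $v_k\in\mathcal V=\{v:\|v\|_\infty\le v_{\rm ss}\}$ for some $v_{\rm ss}\in[0,1)$.

The reserved range $\bar u=1-v_{\rm ss}$ is divided equally between the linear feedback and a correction $c_k$. With $\theta=\bar u/2$, the applied input is

$$u_k=v_k+\varphi_\theta(Ke_k)+c_k. \tag{5}$$

It satisfies the input constraint whenever $\|c_k\|_\infty\le\theta$. Let $g_k=Ke_k-\varphi_\theta(Ke_k)$ be the *excess*. Subtracting (3) from (1) gives the *mismatch* dynamics

$$d_{k+1}=Ad_k+B(c_k-g_k),\qquad d_0=0. \tag{6}$$

The controller computes $d_k$ from (6), and so it knows $\hat x_k=x_k-d_k$.

Our bounds are expressed through

$$\Sigma_k=\sum_{i=0}^{k-1}A_K^iW(A_K^i)^\top,\qquad \Sigma=\Sigma_\infty,\qquad \sigma_j^2=K_j\Sigma K_j^\top,$$

and the orders $\nu_j=\dim\mathrm{span}\{A^iB_{(j)}:i\in\mathbb N_0\}\le n$.

## III. Probabilistic Reachable Set Construction

**Definition 1 (Probabilistic Reachable Set).** A set $\mathcal R$ is a horizon $k$ PRS with violation probability $\varepsilon$ if $\Pr\{x_k-z_k\in\mathcal R\}\ge1-\varepsilon$.

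We choose $c_k$ so that $d_k$ is exactly zero with high probability. By linearity, $d_k=\sum_jd_k^j$, where $d_k^j$ is driven by the $j$-th components of $c_k$ and $g_k$. Sections III-A and III-B treat one channel and drop its index:

$$d_{k+1}=Ad_k+b(c_k-g_k),\qquad d_0=0,\qquad b=B_{(j)},\quad\nu=\nu_j. \tag{7}$$

### A. Small Substitutes for an Input Pulse

The input sequences of length $L$ that have the same final effect as a unit pulse form the set

$$\mathcal A_L=\Big\{a\in\mathbb R^L:\ \sum_{i=0}^{L-1}A^{L-1-i}b\,a_i=A^{L-1}b\Big\}.$$

Note that $\delta\in\mathcal A_L\subseteq\mathcal A_{L+1}$. For $p\in(1,\infty)$, real $T>0$ and $a\in\mathbb R^{\lceil T\rceil}$, define the norm

$$\|a\|_{p,T}=\Big(\sum_{0\le i<T}\frac{|a_i|^p}{T-i}\Big)^{1/p}.$$

**Definition 2 (Admissible pair).** Let $p\in(1,\infty)$, $\Gamma>0$ and $\kappa=p\,\Gamma^{p/(p-1)}$. The pair $(p,\kappa)$ is admissible if, for every $T>0$, some $a\in\mathcal A_{\lceil T\rceil}$ satisfies $\|a\|_{p,T}\le\Gamma/T$.

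We obtain an admissible pair from the following extremal result.

**Theorem 1 (Lachance, Saff and Varga [17]).** *Among complex polynomials $\Psi$ of degree at most $t\ge1$ with $\Psi(0)=1$ and $\Psi(1)=0$, the minimum of $\max_{|\zeta|=1}|\Psi(\zeta)|$ is $\big(\sec\frac{\pi}{2(t+1)}\big)^{t+1}$.*

**Lemma 1.** *Under Assumption 2(a), the pair $(2,\,2\pi^2\nu^2)$ is admissible.*

*Proof.* We verify Definition 2 with $\Gamma=\pi\nu$. If $T<2\nu$, then $a=\delta$ gives $T\|a\|_{2,T}=\sqrt T\le\pi\nu$.

Otherwise let $t=\lfloor T/(2\nu)\rfloor\ge1$. Rescale the extremal polynomial of Theorem 1 and take real parts of its coefficients. This gives a real polynomial $\Psi$ of degree at most $t$, with $\Psi(1)=0$, with $|\Psi|\le1$ on the closed unit disc, and with

$$\Psi(0)=\Big(\cos\frac{\pi}{2(t+1)}\Big)^{t+1}\ge1-\frac{\pi^2}{8(t+1)}.$$

Let $\chi(\zeta)=\prod_{l=1}^\nu(\zeta-\mu_l)$ be the monic polynomial of least degree with $\chi(A)b=0$. Its roots are eigenvalues of $A$, so $|\mu_l|\le1$. Put

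$$r(\zeta)=\prod_{l=1}^\nu\Psi(\mu_l\zeta)=\sum_{i=0}^{\nu t}r_i\zeta^i.$$

The $r_i$ are real because $\chi$ and $\Psi$ are real. Each polynomial $\zeta^t\Psi(\mu_l/\zeta)$ vanishes at $\zeta=\mu_l$, also when $\mu_l=0$. Hence $\chi$ divides their product $\sum_ir_i\zeta^{\nu t-i}$, and $\sum_ir_iA^{\nu t-i}b=0$. Since $\nu t\le T/2$, it follows that $a=\delta-r\in\mathcal A_{\nu t+1}\subseteq\mathcal A_{\lceil T\rceil}$.

We have $|r|\le1$ on the unit circle, so Parseval's identity gives $\sum_ir_i^2\le1$. Therefore

$$\sum_ia_i^2\le2-2\Psi(0)^\nu\le2\nu\,(1-\Psi(0))\le\frac{\pi^2\nu}{4(t+1)}\le\frac{\pi^2\nu^2}{2T}.$$

On the support of $a$ we have $T-i\ge T/2$. Thus $\|a\|_{2,T}^2\le\pi^2\nu^2/T^2$. ∎

### B. Compensator Synthesis

Fix an admissible pair $(p,\kappa)$. Besides $d_k$, the compensator stores a real number $q_k\ge0$, the time left until its deadline, with $q_0=0$. After observing $g_k$, it sets

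$$T_k=q_k+\frac\kappa\theta|g_k|,\qquad q_{k+1}=(T_k-1)_+. \tag{8}$$

If $T_k=0$, it applies $c_k=0$. Otherwise it sets $L=\lceil T_k\rceil$ and applies $c_k=y_0^*$, where $y^*$ is the unique solution of

$$\min_{y\in\mathbb R^L}\ \|y\|_{p,T_k}\quad\text{s.t.}\quad A^{L-1}(Ad_k-bg_k)+\sum_{i=0}^{L-1}A^{L-1-i}b\,y_i=0. \tag{9}$$

For $p=2$ this is a least-squares problem, and

$$c_k=-T_k\,(A^{L-1}b)^\top G^\dagger A^{L-1}(Ad_k-bg_k),\qquad G=\sum_{i=0}^{L-1}(T_k-i)\,A^{L-1-i}b\,(A^{L-1-i}b)^\top. \tag{10}$$

Problem (9) contains no amplitude constraint. The next theorem shows that none is needed.

**Theorem 2.** *Let $(p,\kappa)$ be admissible, and let $(g_k)$ be any real sequence. Then (9) is feasible whenever $T_k>0$, the correction satisfies $|c_k|\le\theta$ for all $k$, and $d_k=0$ whenever $q_k=0$. Moreover, for every $\bar N\ge1$,*

$$\#\{k\in\mathbb N_1^{\bar N}:d_k\ne0\}\le\frac\kappa\theta\sum_{k=0}^{\bar N-1}|g_k|. \tag{11}$$

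*Proof.* Put $\bar r=\theta\,\Gamma^{-1/(p-1)}$, so that $\kappa/\theta=p\Gamma/\bar r$. We prove the following property by induction.

> $(\mathrm I_k)$ If $q_k=0$, then $d_k=0$. If $q_k>0$, then some input sequence $s$ with $\|s\|_{p,q_k}\le\bar r$ steers $d_k$ to zero in $\lceil q_k\rceil$ steps in the absence of excess.

Property $(\mathrm I_0)$ holds. Assume $(\mathrm I_k)$, write $q=q_k$ and $T=T_k$, and take $s=0$ if $q=0$. If $T=0$, then $d_k$, $g_k$ and $c_k$ all vanish, and $(\mathrm I_{k+1})$ follows. Now let $T>0$, and choose $a\in\mathcal A_L$ with $\|a\|_{p,T}\le\Gamma/T$.

*Step 1: the optimal value is at most $\bar r$.* The sequence $s+g_ka$ is feasible for (9). For $0\le i<q$ we have $(q-i)/(T-i)\le q/T$. Together with the concavity of $t\mapsto t^{1/p}$, this gives

$$\|s\|_{p,T}\le\bar r\Big(\frac qT\Big)^{1/p}\le\bar r\Big(1-\frac{T-q}{pT}\Big).$$

By (8),

$$\|g_ka\|_{p,T}\le\frac{|g_k|\Gamma}{T}=\bar r\,\frac{T-q}{pT}.$$

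Adding the two bounds yields $\|y^*\|_{p,T}\le\bar r$.

*Step 2: the first input is at most $\theta$.* Adding a multiple of $\delta-a$ to $y^*$ preserves the constraint in (9). The derivative of $\|\cdot\|_{p,T}^p$ at $y^*$ in that direction therefore vanishes:

$$\frac{|y_0^*|^{p-1}\,\mathrm{sign}(y_0^*)}{T}=\sum_{i=0}^{L-1}\frac{|y_i^*|^{p-1}\,\mathrm{sign}(y_i^*)\,a_i}{T-i}.$$

Hölder's inequality gives

$$|y_0^*|^{p-1}\le T\,\|y^*\|_{p,T}^{p-1}\,\|a\|_{p,T}\le\Gamma\bar r^{\,p-1}=\theta^{p-1}.$$

*Step 3: shift.* If $T\le1$, then $q_{k+1}=0$ and $L=1$, so the constraint in (9) reads $d_{k+1}=0$. If $T>1$, then $q_{k+1}=T-1$, and $s'=(y_1^*,\dots,y_{L-1}^*)$ steers $d_{k+1}$ to zero in $L-1=\lceil q_{k+1}\rceil$ steps. Each entry keeps its weight under the shift, so $\|s'\|_{p,T-1}\le\|y^*\|_{p,T}\le\bar r$. This proves $(\mathrm I_{k+1})$.

Finally, (8) implies

$$q_{k+1}+\mathbf 1\{q_{k+1}>0\}\le q_k+\frac\kappa\theta|g_k|. \tag{12}$$

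Summing over $k$ gives (11). ∎

### C. PRS Synthesis

We return to $m$ channels. The error (4) is not stationary, and the factors $\xi_k$ depend on the noise. We first dominate the excess by a stationary process.

Extend $(w_k)$ to an i.i.d. sequence indexed by all integers, and define

$$M_{k,l}=\sum_{i=0}^{l-1}A_K^iw_{k-1-i},\qquad U_k^j=\sup_{l\ge0}|K_jM_{k,l}|,\qquad D_k^j=(U_k^j-\theta)_+.$$

For fixed $k$, $(M_{k,l})_{l\ge0}$ is a martingale with covariance $\Sigma_l$. For fixed $j$, the sequences $(U_k^j)_k$ and $(D_k^j)_k$ are stationary.

**Lemma 2.** *Under Assumptions 1 and 2, $e_k\in\mathrm{co}\{M_{k,0},\dots,M_{k,k}\}$. Moreover,*

$$|g_k^j|\le D_k^j,\qquad \mathbb E[D_k^j]\le\frac{\sigma_j^2}{2\theta}.$$

*Proof.* We have $A_KM_{k,l}+w_k=M_{k+1,l+1}$ and $M_{k+1,0}=0$. The inclusion thus follows from (4) by induction. It implies $|K_je_k|\le U_k^j$, and hence $|g_k^j|\le D_k^j$.

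Fix $l$, and put $Y=|K_jM_{k,l}|$, $U=\max_{i\le l}|K_jM_{k,i}|$ and $D=(U-\theta)_+$. Doob's inequality states that $t\Pr\{U\ge t\}\le\mathbb E[Y\mathbf 1\{U\ge t\}]$. Integrating over $t>\theta$ gives

$$\theta\,\mathbb E[D]+\tfrac12\mathbb E[D^2]\le\mathbb E[YD]\le\tfrac12\sigma_j^2+\tfrac12\mathbb E[D^2].$$

Cancel the finite term $\frac12\mathbb E[D^2]$, and let $l\to\infty$ by monotone convergence. ∎

We can now state the main result.

**Theorem 3.** *Let Assumptions 1 and 2 hold. On each channel $j$, apply (8)–(9) with an admissible pair $(p_j,\kappa_j)$, for instance $(2,2\pi^2\nu_j^2)$. Then $\|u_k\|_\infty\le1$ surely and, for every $k\in\mathbb N_0$,*

$$\Pr\{x_k\ne\hat x_k\}\le\sum_{j=1}^m\frac{\kappa_j}{\theta}\,\mathbb E[D_0^j]\le\varepsilon_u:=\frac{2}{\bar u^2}\sum_{j=1}^m\kappa_j\sigma_j^2. \tag{13}$$

*For $\kappa_j=2\pi^2\nu_j^2$ we have*

$$\varepsilon_u\le4\pi^2n^2\,\frac{\mathrm{Tr}(K\Sigma K^\top)}{\bar u^2}.$$

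*If $\varepsilon>\varepsilon_u$, every set that contains $e_k$ with probability at least $1-(\varepsilon-\varepsilon_u)$ is a horizon $k$ PRS with violation probability $\varepsilon$. For every $P\succeq0$, one such set is*

$$\mathcal R_k^\varepsilon=\mathcal E\Big(P,\ \frac{\mathrm{Tr}(P\Sigma_k)}{\varepsilon-\varepsilon_u}\Big). \tag{14}$$

*Proof.* By (5) and Theorem 2, $\|u_k\|_\infty\le v_{\rm ss}+2\theta=1$.

Fix $j$, put $\omega_k=\kappa_jD_k^j/\theta$, and define $\bar q_0=0$ and $\bar q_{k+1}=(\bar q_k+\omega_k-1)_+$. By Lemma 2 and induction, $q_k^j\le\bar q_k$. Unrolling the recursion gives

$$\bar q_k=\max_{0\le l\le k}\ \sum_{i=1}^l(\omega_{k-i}-1).$$

By stationarity, $\bar q_k$ has the law of $\max_{0\le l\le k}\sum_{i=1}^l(\omega_{-i}-1)$. Hence $\mathbb E[\bar q_k]$ is finite and nondecreasing in $k$. As in (12), we have $\bar q_{k+1}+\mathbf 1\{\bar q_{k+1}>0\}\le\bar q_k+\omega_k$. Taking expectations yields

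$$\Pr\{q_{k+1}^j>0\}\le\Pr\{\bar q_{k+1}>0\}\le\frac{\kappa_j}{\theta}\,\mathbb E[D_0^j]. \tag{15}$$

By Theorem 2, $x_k=\hat x_k$ whenever $q_k^j=0$ for all $j$. A union bound and Lemma 2 give (13).

On the event $x_k=\hat x_k$ we have $x_k-z_k=e_k$, so a second union bound gives the PRS claim.

Finally, Lemma 2 and convexity give $\|e_k\|_P^2\le\max_{l\le k}\|M_{k,l}\|_P^2$. This is the maximum of a nonnegative submartingale with terminal mean $\mathrm{Tr}(P\Sigma_k)$. Doob's inequality then gives $\Pr\{e_k\notin\mathcal R_k^\varepsilon\}\le\varepsilon-\varepsilon_u$. If the terminal mean is zero, this probability is zero. ∎

The sets (14) increase with $k$ and lie in $\mathcal R_\infty^\varepsilon$. In the variables of [6], the result is an explicit effective contraction rate.

**Corollary 1.** *In Theorem 3 take $\kappa_j=2\pi^2\nu_j^2$. Let $P\succ0$ satisfy $A_K^\top PA_K\preceq\lambda_LP$, and put $r_L=\min_j\bar u^2/(K_jP^{-1}K_j^\top)$. If*

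$$\tilde\lambda:=\lambda_L+4\pi^2\Big(\sum_{j=1}^m\nu_j^2\Big)\frac{\mathrm{Tr}(PW)}{\varepsilon\,r_L}<1, \tag{16}$$

*then $\mathcal E\big(P,\ \mathrm{Tr}(PW)/(\varepsilon(1-\tilde\lambda))\big)$ is a PRS with violation probability $\varepsilon$ for every horizon.*

*Proof.* We have $\mathrm{Tr}(P\Sigma)\le\mathrm{Tr}(PW)/(1-\lambda_L)$ and

$$\sigma_j^2\le K_jP^{-1}K_j^\top\,\mathrm{Tr}(P\Sigma)\le\frac{\bar u^2}{r_L}\,\mathrm{Tr}(P\Sigma).$$

Hence $\varepsilon-\varepsilon_u\ge\varepsilon(1-\tilde\lambda)/(1-\lambda_L)>0$. Substitute these bounds into (14). ∎

**Remark 1 (Choice of the gain).** The condition $\varepsilon_u<\varepsilon$ may fail for a given $K$. It holds for some stabilizing $K$ whatever the values of $W$, $\varepsilon$ and $\bar u$. Indeed, for stabilizable $(A,B)$ satisfying Assumption 2(a), the stabilizing Riccati solution $\Pi_t$ for state weight $tI$ and input weight $I$ tends to zero as $t\downarrow0$ [18]. The associated gain satisfies $\mathrm{Tr}(K\Sigma K^\top)\le\mathrm{Tr}(\Pi_tW)$. Also, if $P\succ0$ and $A^\top PA\preceq\lambda P$ with $\lambda<1$, then $K=0$ gives $\varepsilon_u=0$ and $\mathrm{Tr}(P\Sigma_k)\le\frac{1-\lambda^k}{1-\lambda}\mathrm{Tr}(PW)$. The family (14) therefore always contains a tube at least as tight as the base tube of [6].

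**Remark 2 (The refined rate of [6]).** Unlike (16), the rate $\bar\lambda^*$ of [6, Prop. 3] does not depend on $\varepsilon$. We neither use it nor claim to improve on it in every instance. Its derivation replaces conditional expectations by unconditional ones, and the resulting set need not be a PRS. To see this, take $A=0.9$, $B=P=1$, $K=-0.9$, $v=0$, $W=0.01$ and $\varepsilon=10^{-4}$. Then $\bar\lambda^*<0.007$, and the stated tube has half-width below $10.1$. Let $w_k$ be symmetric, equal to $\pm12.5$ with total probability $6.4\cdot10^{-5}$, and zero otherwise. If exactly one of $w_0,w_1$ is nonzero, the saturated error at time $2$ has modulus at least $10.25$. That event has probability above $1.2\,\varepsilon$.

**Remark 3 (Gaussian noise).** For Gaussian noise, the exponential maximal inequality gives $\Pr\{U_0^j>t\}\le2\exp(-t^2/(2\sigma_j^2))$. Integrating over $t>\theta$ and using the first bound in (13) shows that the $j$-th term of $\varepsilon_u$ may be multiplied by $4\exp(-\theta^2/(2\sigma_j^2))$. The compensator is unchanged.

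### D. Optimality of the Bounds

The factor $n^2$ cannot be avoided by any other control structure.

**Theorem 4.** *Let $n\ge2$ and $\sigma\in(0,4]$. There exist a single-input plant of order $n$ with Schur stable $A$, a stabilizing gain $K$, a noise law satisfying Assumption 1 with $K\Sigma K^\top=\sigma^2$, and a polyhedron $\mathcal X$ with the origin in its interior, such that the following hold for $x_0=0$.*

*(a) Under the unsaturated feedback $u_k=Kx_k$, the state never leaves $\mathcal X$.*

*(b) Every causal controller with $|u_k|\le1$, even a randomized one that knows the noise law, satisfies*

$$\Pr\{x_k\notin\mathcal X\}\ge\frac12\Big(1-\exp\Big(-\frac{\lfloor n/2\rfloor^2\sigma^2}{16}\Big)\Big)\qquad\text{for all }k>\lfloor n/2\rfloor^2.$$

*Proof.* See Appendix I. ∎

On this plant, Theorem 3 with $v_{\rm ss}=0$ and $\xi_k\equiv1$ gives a violation probability of at most $4\pi^2n^2\sigma^2$. The least achievable value of $\sup_k\Pr\{x_k\notin\mathcal X\}$ is therefore $\min\{1,n^2\sigma^2\}$, up to absolute constants.

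A particular plant may admit a gain $\kappa$ far below $2\pi^2\nu^2$. A suitable exponent $p$ then comes close to the best gain for that plant. For the channel (7), define

$$\gamma=\sup_{L\ge1}\ L\min_{a\in\mathcal A_L}\|a\|_\infty.$$

**Proposition 1.** *Let Assumption 2(a) hold. If any compensator with $|c_k|\le\theta$ satisfies (11) for all excess sequences and all $\bar N$, with a constant $\kappa'>0$ in place of $\kappa$, then $\kappa'\ge\gamma$. Moreover, $1\le\gamma\le2\pi^2\nu^2$, and the pair*

$$p=1+\ln(2\gamma),\qquad\kappa=2\mathrm e\,\gamma\,(1+\ln(2\gamma))$$

*is admissible.*

*Proof.* Fix $L$, and apply a single pulse with $0<g_0<L\theta/\kappa'$. By (11), $d_k=0$ for some $k\in\mathbb N_1^L$. Then $(c_0,\dots,c_{k-1})/g_0$ belongs to $\mathcal A_k\subseteq\mathcal A_L$, and its entries are bounded by $\theta/g_0$. Letting $g_0\uparrow L\theta/\kappa'$ gives $\gamma\le\kappa'$. Lemma 1 and Theorem 2 now give $\gamma\le2\pi^2\nu^2$, and $L=1$ gives $\gamma\ge1$.

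For $T>0$, let $L'=\lceil T/2\rceil$ and choose $a\in\mathcal A_{L'}$ with $\|a\|_\infty\le\gamma/L'$. Since $T-i>T/2$ for $i<L'$,

$$T\|a\|_{p,T}\le\frac{T\gamma}{L'}\Big(\frac{2L'}{T}\Big)^{1/p}=2\gamma\Big(\frac{T}{2L'}\Big)^{1-1/p}\le2\gamma.$$

Thus Definition 2 holds with $\Gamma=2\gamma$. For the stated $p$ we have $\Gamma^{1/(p-1)}=\mathrm e$, which gives the stated $\kappa$. ∎

## IV. Compensated Stochastic MPC

We use the nominal problem of [6] with two changes: it is initialized from the virtual state, and it is tightened by (14). The feasibility and cost arguments below are the standard ones.

### A. Cost Function and State Initialization

Let $\ell(z,v)=\|z\|_Q^2+\|v\|_R^2$ with $Q,R\succ0$. Let $S\succ0$ and $K_f$ satisfy

$$(A+BK_f)^\top S(A+BK_f)-S\preceq-Q-K_f^\top RK_f. \tag{17}$$

Fix weights $\rho_k>0$ with $\sum_k\rho_k<\infty$. At time $k$, the controller solves

$$\begin{aligned}
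\mathcal J_k^*=\min_{\mathbf z_k,\mathbf v_k,\xi_k}\quad&\sum_{i=0}^{N-1}\ell(z_{i|k},v_{i|k})+\|z_{N|k}\|_S^2+\rho_k\xi_k^2\\
\text{s.t.}\quad&z_{0|k}=(1-\xi_k)\hat x_k+\xi_kz_{1|k-1}^*,\qquad\xi_k\in[0,1],\\
&z_{i+1|k}=Az_{i|k}+Bv_{i|k},\\
&v_{i|k}\in\mathcal V,\qquad z_{i|k}\in\mathcal X\ominus\mathcal R_{i+k}^\varepsilon,\qquad i\in\mathbb N_0^{N-1},\\
&z_{N|k}\in\mathcal Z_f,
\end{aligned} \tag{18}$$

with the convention $z_{1|-1}^*=x_0$. It then sets $z_k=z_{0|k}^*$ and $v_k=v_{0|k}^*$.

**Assumption 3 (Design conditions).** We have $\varepsilon_u<\varepsilon$. The set $\mathcal Z_f\subseteq\mathcal X\ominus\mathcal R_\infty^\varepsilon$ is closed, convex and invariant under $A+BK_f$, and $K_f\mathcal Z_f\subseteq\mathcal V$. Problem (18) is feasible at $k=0$.

### B. Properties of the Scheme

Assumptions 1–3 are in force throughout this subsection.

**Proposition 2 (Recursive Feasibility and Nominal Convergence).** *For every disturbance sequence, (18) is feasible at all times and*

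$$\sum_{k=0}^\infty\ell(z_k,v_k)\le\mathcal J_0^*+\sum_{k=1}^\infty\rho_k. \tag{19}$$

*In particular, $z_k\to0$ and $v_k\to0$.*

*Proof.* Given the solution at time $k$, take $\xi_{k+1}=1$, shift the optimal sequences, and append the input $K_fz_{N|k}^*$. The tightened sets depend only on $i+k$, so the shifted states satisfy their constraints. The last stage and the terminal constraint are covered by Assumption 3 and the inclusion $\mathcal R_{N+k}^\varepsilon\subseteq\mathcal R_\infty^\varepsilon$. By (17), this candidate gives $\mathcal J_{k+1}^*\le\mathcal J_k^*-\ell(z_k,v_k)+\rho_{k+1}$. Summation proves (19). ∎

**Proposition 3 (Constraint Satisfaction).** *The closed loop satisfies (2) for every $k\in\mathbb N_0$.*

*Proof.* The variables produced by (18) satisfy (3), (4) and Assumption 2(c), so Theorem 3 applies. It gives the input bound and $\Pr\{x_k-z_k\in\mathcal R_k^\varepsilon\}\ge1-\varepsilon$. Since $z_k\in\mathcal X\ominus\mathcal R_k^\varepsilon$ surely, the chance constraint follows. ∎

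For Schur stable $A$, define

$$\tau_j^2=\mathbb E\big[(U_0^j)^2\,\mathbf 1\{U_0^j>\theta\}\big],\qquad \Delta=\sum_{j=1}^m\Big(2+\frac{\sqrt{\kappa_j}}2\Big)\tau_j\sum_{i=0}^\infty\|A^iB_{(j)}\|_Q.$$

Doob's $L^2$ inequality gives $\tau_j\le2\sigma_j$, so $\Delta$ is finite.

**Proposition 4 (Mean-Square Bounds).** *If $A$ is Schur stable, then*

$$\limsup_{k\to\infty}\mathbb E\|x_k\|_Q^2\le\Big(\sqrt{4\,\mathrm{Tr}(Q\Sigma)}+\Delta\Big)^2, \tag{20}$$

$$\limsup_{\bar N\to\infty}\frac1{\bar N}\sum_{k=0}^{\bar N-1}\mathbb E\|x_k\|_Q^2\le\Big(\sqrt{\mathrm{Tr}(Q\Sigma)}+\Delta\Big)^2. \tag{21}$$

*If also $P\succ0$ and $A_K^\top PA_K\preceq\lambda_LP$ with $\lambda_L<1$, then $4\,\mathrm{Tr}(Q\Sigma)$ in (20) may be replaced by $\Lambda_{\max}(P^{-1}Q)\,\mathrm{Tr}(PW)/(1-\lambda_L)$.*

*Proof.* See Appendix II. ∎

If a fixed noise law is scaled by $t\downarrow0$, dominated convergence gives $\Delta=o(t)$. To leading order, the bound (21) is then the stationary state cost $\mathrm{Tr}(Q\Sigma)$ of the unsaturated loop.

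**Algorithm 1: Offline design and online execution**

*Offline*

1. Take $p_j=2$ and $\kappa_j=2\pi^2\nu_j^2$. Choose $v_{\rm ss}$ and a stabilizing $K$ with $\varepsilon_u<\varepsilon$.
2. Choose $P$, and compute the sets (14) and a terminal set $\mathcal Z_f$.
3. Set $d_0^j=0$ and $q_0^j=0$ for all $j$.

*Online, for $k=0,1,\dots$*

4. Measure $x_k$, form $\hat x_k=x_k-\sum_jd_k^j$, and solve (18).
5. Compute $e_k=\hat x_k-z_k$ and $g_k$. Obtain each $c_k^j$ from (8) and (10), with $c_k^j=0$ if $T_k^j=0$.
6. Apply (5), and update $d_k^j$ and $q_k^j$ by (7) and (8).

The horizon $L$ in (10) is random and has no deterministic bound, but the Gramian $G$ is always $n\times n$. Exact recovery relies on the exact model (1) and on exact arithmetic.

## V. Numerical Example

All values in this section come from closed-form expressions.

### A. Setup

For $\varrho\in(0,1]$, consider the damped double integrator

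$$A=\varrho J,\qquad J=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad W=s^2I,$$

with $s=0.003$, $\varepsilon=0.2$ and $v_{\rm ss}=0.5$.

### B. Offline Design

The gain $K=-\varrho\,[1\ \ 2]$ gives $A_K^2=0$. Hence

$$\mathrm{Tr}(\Sigma)=(2+4\varrho^2)s^2\le6s^2,\qquad K\Sigma K^\top=\varrho^2(5+2\varrho^2)s^2\le7s^2.$$

With $\kappa=8\pi^2$, (13) gives $\varepsilon_u<0.04$. For $P=I$, the set $\mathcal R_\infty^\varepsilon$ is a disc of radius below $0.0184$. This holds for every $\varrho\in(0,1]$ and every noise law satisfying Assumption 1.

### C. Comparison and Discussion

The ultimate tube of [6] is $\mathcal E\big(P,\mathrm{Tr}(PW)/(\varepsilon(1-\hat\lambda))\big)$, where $A^\top PA\preceq P$ and $\hat\lambda\in[0,1)$ is either the base or the refined rate. Since $\mathrm{Tr}(PW)\ge s^2P_{22}$, it contains the point $(0,s/\sqrt\varepsilon)$. It is also invariant under $A$, so its half-width along $x_1$ is at least $l\varrho^ls/\sqrt\varepsilon$ for every $l\in\mathbb N_0$. This gives the following half-widths.

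| $\varrho$ | SA-SMPC [6], any $P$, $K$ and rate | Tube (14) |
|---|---|---|
| $0.99$ | $\ge0.245$ | $\le0.0184$ |
| $0.999$ | $\ge2.46$ | $\le0.0184$ |
| $1$ | no certificate exists | $\le0.0184$ |

The certificates of [8] also diverge at any fixed degree, even for Gaussian noise. They use a positive definite polynomial $V$ with $V(0)=0$ and $\mathbb E[V(e^+)]\le\lambda V(e)+\beta$ along the saturated error dynamics. Their ultimate tube contains $\{V\le\beta/(\varepsilon(1-\lambda))\}$.

Let $V_h$ be the leading homogeneous part of $V$, of degree $h$. Because the input is bounded, letting $e$ tend to infinity along rays gives $V_h(Ae)\le\lambda V_h(e)$. If $V_h(e)>0$, then $V_h(J^le)$ is a nonzero polynomial in $l$ and cannot decay geometrically. Hence $\lambda\ge\varrho^h$. Taking $e=0$ gives $\beta\ge\mathbb E[V(w)]$. By equivalence of norms on polynomials of bounded degree, $V\le C\,\mathbb E[V(w)]$ on any given ball, with $C$ independent of $V$ and $\varrho$. The tube therefore contains that ball once $\varrho$ is close enough to one.

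The advantage of (14) is thus largest for slow plants. For well-damped plants with little reserved input range, the constant in (13) may force a small gain, and the sets of [8] may be tighter.

## VI. Conclusion

For plants of spectral radius at most one with zero-mean i.i.d. noise of finite covariance, the tubes of any stabilizing linear feedback can be kept under hard input constraints. The added risk depends only on the plant order and on the variance of that feedback relative to its reserved range. Its quadratic dependence on the order is optimal in the worst case. We have not determined the best absolute constant, nor whether the logarithmic factor in Proposition 1 is necessary. No mean-square bound is claimed when $A$ has eigenvalues on the unit circle.

## Appendix I: Proof of Theorem 4

The test-polynomial argument follows the method used by Borwein, Erdélyi and Kós [19] to bound the multiplicity of the zero at $1$ of a polynomial with bounded coefficients.

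*The plant.* Let $s=\lfloor n/2\rfloor$ and $\varrho=(4/5)^{1/s^2}$. Let $J$ be the upper triangular $n\times n$ Jordan block with eigenvalue one, and let $f$ be the last basis vector. Put $A=\varrho J$ and $B=Af$. This pair is controllable, so some $K$ makes $A_K$ nilpotent. From $0=\det A_K=(1+Kf)\det A$ we get $Kf=-1$, and hence $A_Kf=0$.

*The noise.* Let $w_k=\omega_kf$, where the $\omega_k$ are i.i.d., equal to $4$ and to $-4$ with probability $\sigma^2/32$ each, and zero otherwise. Then $\Sigma=\sigma^2ff^\top$ and $K\Sigma K^\top=\sigma^2$. The unsaturated loop satisfies $x_k=\omega_{k-1}f$ for $k\ge1$.

*The constraint set.* Let $C_s$ be the Chebyshev polynomial of degree $s$, and put

$$F(t)=\frac{1-C_s(1-2t)}{2s^2t}.$$

This is a polynomial of degree $s-1$. It satisfies $F(0)=1$ because $C_s'(1)=s^2$, and $0\le F(t)\le1/(s^2t)$ on $(0,1]$. For $L\in\mathbb N_1^{s^2}$, define

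$$\psi_L(t)=(1-t/L)\,F(t/L)^2.$$

Its degree is $2s-1<n$. Since $0\le\psi_L(i)\le1/i^2$ for $1\le i\le L$, we have

$$\psi_L(0)=1,\qquad\psi_L(L)=0,\qquad\sum_{i=1}^{L-1}|\psi_L(i)|\le2. \tag{22}$$

The entries of $J^lf$ are $\binom l{n-1},\dots,\binom l0$. They form a basis of the polynomials in $l$ of degree below $n$. There is thus a vector $\eta_L$ with $\eta_L^\top J^lf=\psi_L(L-l)$ for all $l\in\mathbb N_0$. Set

$$\mathcal X=\{x:\ |\eta_L^\top x|\le1/3\ \text{ for all }L\in\mathbb N_1^{s^2}\}.$$

Since $\eta_L^\top f=\psi_L(L)=0$, this polyhedron contains the line spanned by $f$. This proves (a).

*The lower bound.* Condition on the internal randomness of the controller, which is independent of the noise. Fix $k>s^2$, and let $\Omega$ be the event that $\omega_{k-L-1}\ne0$ for some $L\in\mathbb N_1^{s^2}$. On $\Omega$, take the largest such $L$ and reverse the sign of $\omega_{k-L-1}$. This map is a probability-preserving involution of $\Omega$.

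Let $(x,u)$ and $(x',u')$ be the trajectories for two paired noise sequences. By causality, their inputs agree up to time $k-L-1$. With $h_i=u_{k-L+i}-u'_{k-L+i}\in[-2,2]$, we obtain

$$x_k-x_k'=\pm8A^Lf+\sum_{i=0}^{L-1}h_i\,A^{L-i}f.$$

Now $\eta_L^\top A^{L-i}f=\varrho^{L-i}\psi_L(i)$ and $\varrho^L\ge4/5$. By (22),

$$|\eta_L^\top(x_k-x_k')|\ge6\varrho^L-4\ge\frac45>\frac23.$$

At least one of $x_k$ and $x_k'$ therefore lies outside $\mathcal X$. Consequently,

$$\Pr\{x_k\notin\mathcal X\}\ge\frac12\Pr(\Omega)=\frac12\Big(1-\big(1-\sigma^2/16\big)^{s^2}\Big),$$

which implies (b). ∎

The singularity of $W$ is not essential. Adding an independent, centered, sufficiently small bounded noise with positive definite covariance preserves (a) and the pairing argument. It changes $K\Sigma K^\top$ by an arbitrarily small amount.

## Appendix II: Proof of Proposition 4

We bound the three parts of $x_k=z_k+e_k+d_k$ separately.

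*Nominal state.* The right-hand side of (19) is deterministic. Hence $\sum_k\mathbb E\|z_k\|_Q^2<\infty$, and $\mathbb E\|z_k\|_Q^2\to0$.

*Mismatch.* Lemma 2 gives $\mathbb E[(g_k^j)^2]\le\tau_j^2$. The correction $c_k^j$ vanishes unless $q_k^j>0$ or $U_k^j>\theta$. Using (15) and the inequality $\theta(U-\theta)\le U^2/4$, we get

$$\mathbb E[(c_k^j)^2]\le\kappa_j\theta\,\mathbb E[D_0^j]+\theta^2\Pr\{U_0^j>\theta\}\le\Big(\frac{\kappa_j}4+1\Big)\tau_j^2.$$

The $L^2$ norm of $c_k^j-g_k^j$ is thus at most $(2+\sqrt{\kappa_j}/2)\tau_j$. Minkowski's inequality, applied to

$$d_k=\sum_{j=1}^m\sum_{i=0}^{k-1}A^iB_{(j)}\,(c_{k-1-i}^j-g_{k-1-i}^j),$$

gives $\mathbb E\|d_k\|_Q^2\le\Delta^2$ for every $k$.

*Error.* Lemma 2 and Doob's $L^2$ inequality give $\mathbb E\|e_k\|_Q^2\le4\,\mathrm{Tr}(Q\Sigma)$. Since $\xi_{k+1}\in[0,1]$ and $w_k$ is independent of $e_k$, every $\Pi\succeq0$ satisfies

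$$\mathbb E\|e_{k+1}\|_\Pi^2\le\mathbb E\|A_Ke_k\|_\Pi^2+\mathrm{Tr}(\Pi W). \tag{23}$$

Choose $\Pi$ as the solution of $\Pi=A_K^\top\Pi A_K+Q$, and sum (23) over $k$. This gives

$$\frac1{\bar N}\sum_{k=0}^{\bar N-1}\mathbb E\|e_k\|_Q^2\le\mathrm{Tr}(\Pi W)=\mathrm{Tr}(Q\Sigma).$$

If $A_K^\top PA_K\preceq\lambda_LP$, choosing $\Pi=P$ instead gives $\mathbb E\|e_k\|_P^2\le\mathrm{Tr}(PW)/(1-\lambda_L)$, and $Q\preceq\Lambda_{\max}(P^{-1}Q)P$.

Combining the three parts by Minkowski's inequality proves (20), (21) and the last assertion. ∎
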